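\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb R}
\def\Q{\mathbb Q}
\def\M{\mathcal M}
\def\T{{\mathrm T}}
\def\one{\mathbf 1}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\col}{col}

\begin{document}
\title{\bf A factor model of resistance for nonresponse adjustment with callback data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Summary}\end{center}
Callback data record the contact attempt at which each sampled unit responds. Miao, Li, Zhang and Sun showed that such data identify the full-data distribution under nonignorable nonresponse if the outcome has the same effect on the odds of response in two adjacent calls. We show that further calls can replace this stableness of resistance. We allow the log odds ratio functions of the calls to be unknown linear combinations of $r$ unknown functions. For generic coefficients, $2r+1$ calls identify the full-data distribution whenever the vector of log odds ratios has no atoms, and $2r+2-d$ calls suffice when $d$ of them have a joint density. These numbers cannot be lowered. When resistance grows or fades by unknown positive factors, three calls suffice outside one explicit family. We also give a necessary and sufficient condition for a known linear relation among the log odds ratios to yield identification, which contains the stableness theorem as a special case, and we obtain efficient estimation for categorical outcomes.

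\section{Introduction}

Survey nonresponse is called nonignorable, or missing not at random, when it depends on the unobserved outcome after the observed covariates have been accounted for. The observed data then do not determine the outcome distribution in general. This can happen even with a normal outcome and a logistic response model (Miao, Ding and Geng, 2016), so additional information is needed.

Callback data are one source of such information. Most large surveys approach nonrespondents repeatedly and keep a record of the attempts. Alho (1990) used these records in a logistic model whose slopes are common to all calls. That model was developed by Kim and Im (2014), Qin and Follmann (2014) and Guan, Leung and Qin (2018), and it underlies the recent procedures of Wang et al.\ (2026a,b). Other approaches use a normal selection model (Chen, Li and Qin, 2018) or bound a treatment effect among respondents (Behaghel et al., 2015).

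The work closest to ours is Miao, Li, Zhang and Sun (2025), henceforth MLZS. Their Theorem 1 identifies the full-data distribution without any parametric model, under \emph{stableness of resistance}: the log odds ratio function linking response to the outcome is the same in the first two calls. Li et al.\ (2025) keep this assumption and allow covariates to be missing, provided that their distribution is known from a census. Stableness can fail, for instance when a later call changes the interview mode or adds an incentive. Both papers regard it as untestable and treat departures by sensitivity analysis. We know of no nonparametric result in which the change of resistance across calls is itself identified.

We make three contributions. First, we replace stableness by a factor structure in which both the factors and their call-specific loadings are unknown. We find the exact number of calls needed for identification at generic loadings (Theorem \ref{thm:main}). The argument uses respondents only, so it allows missing covariates without a census. Second, we give two results that need no genericity. Theorem \ref{thm:prop} treats three calls whose log odds ratios are proportional, with unknown positive ratios. Theorem \ref{thm:known} characterizes the known linear relations among log odds ratios that give identification; Theorem 1 of MLZS is one case of it. Third, for categorical outcomes we show that $r+2$ calls and $2r+2$ categories generically give identification and efficient root-$n$ estimation (Theorem \ref{thm:cat}).

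The factor structure is borrowed from interactive effects in panel data (Bai, 2009) and reduced-rank hazard regression (Perperoglou, le Cessie and van Houwelingen, 2006). The difficulty here is that none of the response probabilities is observed, because every risk set contains the units who never respond. Our main tool is the theorem of Ax (1971) on the algebraic independence of functions and their exponentials. Its use to limit the dimension of an intersection follows Zilber (2002).

Section 2 describes what callback data leave undetermined. Section 3 gives the model and the main theorem. Section 4 treats proportional resistance and known relations, and Section 5 treats categorical outcomes. Section 6 gives extensions and Section 7 discusses limitations. The longer proofs are in the supplementary material at the end.

\section{Preliminaries and Challenges to Identification}

Let $X$ be a vector of fully observed covariates and $Y$ an outcome, possibly multivariate. Let $R_k=1$ if $Y$ is available after the $k$th call, with $0=R_0\le R_1\le\cdots\le R_K$. We observe $(X,R_1,\dots,R_K)$, and we observe $Y$ when $R_K=1$. Write
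\[
\pi_k(X,Y)=\Pr(R_k=1\mid R_{k-1}=0,X,Y),\qquad
\eta_k=\logit\pi_k=A_k(X)+\Gamma_k(X,Y),
\]
where $\Gamma_k$ vanishes at a reference value $Y=0$. Thus $\Gamma_k$ is the log odds ratio function of call $k$. We assume throughout that $0<\pi_k<1$ for $k\le K$. A full-data law is \emph{identified} in a model if no other law in the model has the same observed-data law.

Because $X$ is observed, we argue conditionally on $X=x$, for almost every $x$, and usually omit $x$. A full-data law is then a pair $(P,\eta)$, where $P$ is the law of $Y$ and $\eta=(\eta_1,\dots,\eta_K)^\T$ is a function of $y$. Put
\[
S_0=1,\qquad S_k=\prod_{j\le k}(1-\pi_j),\qquad g_k=S_{k-1}-S_k,
\]
so that $e^{\eta_k}=g_k/S_k$. The observed-data law amounts to the measures $g_k\,dP$, $k=1,\dots,K$. For $\eta\in\R^K$ and $\delta>-S_K$ define $\Psi(\eta,\delta)\in\R^K$ by
\[
\Psi_k(\eta,\delta)=\eta_k-\log(1+\delta/S_k).
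\]

\begin{proposition}\label{prop:equiv}
The laws $(P,\eta)$ and $(\tilde P,\tilde\eta)$ have the same observed-data law if and only if there is a function $\delta(y)>-S_K(y)$ such that
\[
d\tilde P=(1+\delta)\,dP,\qquad \int\delta\,dP=0,\qquad \tilde\eta=\Psi(\eta,\delta)\quad\text{almost surely}.
\]
\end{proposition}
\begin{proof}
Suppose $\tilde g_k\,d\tilde P=g_k\,dP$ for all $k$. By positivity $\tilde P$ and $P$ are equivalent, so $d\tilde P=(1+\delta)dP$ with $1+\delta>0$ and $\int\delta\,dP=0$. Then $\tilde g_k=g_k/(1+\delta)$ and $\tilde S_k=1-\sum_{j\le k}\tilde g_j=(S_k+\delta)/(1+\delta)$. Hence $\delta>-S_K$ and $e^{\tilde\eta_k}=g_k/(S_k+\delta)$. Conversely, these formulas define a law with $\tilde g_k\,d\tilde P=g_k\,dP$.
\end{proof}

A whole function $\delta$ is therefore undetermined, however many calls are made. MLZS remove it by assuming $\Gamma_1=\Gamma_2$. The next example shows that call-specific effects can defeat identification even in a parametric model.

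\begin{example}[Call-specific slopes]\label{ex:flip}
For every $K$, the following two laws have the same observed-data law:
\[
Y\sim N(-\tfrac12,1),\quad \eta_k=2^{k-1}Y;\qquad\qquad Y\sim N(\tfrac12,1),\quad \eta_k=-2^{k-1}Y.
\]
Indeed, start from the first law and take $\delta=e^y-1$. Then $1+\delta/S_k=1+(e^y-1)\prod_{j\le k}(1+e^{2^{j-1}y})=e^{2^ky}$. For $K=1$ this is the normal--logistic ambiguity discussed by Miao, Ding and Geng (2016).
\end{example}

We will show that such examples are exceptional.

\section{Identification under a factor model of resistance}

\subsection{The factor assumption}

\begin{assumption}\label{as:factor}
For some unknown functions $\lambda_{kj}$ and $F_j$,
\[
\Gamma_k(X,Y)=\sum_{j=1}^r\lambda_{kj}(X)F_j(X,Y),\qquad k=1,\dots,K.
\]
\end{assumption}

Let $\M_r$ denote this model. The outcome distribution, the baselines $A_k$, the factors $F_j$ and the loadings $\lambda_{kj}$ are all unrestricted. Equivalently, for each $x$ the vector $\eta(x,\cdot)$ takes values in an unknown affine subspace of $\R^K$ of dimension at most $r$.

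The assumption has a simple reading in the discrete choice model of MLZS. A unit responds at call $k$ if $A_k+\sum_j\lambda_{kj}F_j+\varepsilon_k>0$, where the $\varepsilon_k$ are independent logistic errors. The $F_j$ are sources of resistance related to the outcome, such as stigma or time spent away from home. Stableness gives each source the same weight in two calls. Assumption \ref{as:factor} lets every weight change, even in sign.

The analyst supplies only the upper bound $r$. The true law may have $s\le r$ factors, in which case we write $\eta=A+\Lambda F$ with $\Lambda$ a $K\times s$ matrix of rank $s$.

The number of calls needed depends on how richly resistance varies with the outcome. We say that $\eta$ is \emph{$d$-diffuse} at $x$ if, given $X=x$, the vector $\eta(x,Y)$ falls with probability zero in every analytic submanifold of $\R^K$ of dimension less than $d$. Thus $1$-diffuse means that $\eta(x,Y)$ has no atoms. A sufficient condition for being $d$-diffuse is that some $d$ of the variables $\Gamma_k(x,Y)$ have a joint density. No smoothness in $y$ and no large support is required.

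\subsection{Nonparametric identification}

For affine subspaces $L,\tilde L$ of $\R^K$, define
\[
Z(L,\tilde L)=\{\eta\in L:\ \Psi(\eta,\delta)\in\tilde L\text{ for some }\delta>-S_K,\ \delta\ne0\}.
\]
This is the set of points at which a mechanism in $L$ can be mistaken for a different mechanism in $\tilde L$. If $\dim L=s$ and $\dim\tilde L=r$, it is described by $K-r$ equations in $s+1$ unknowns, so one expects its dimension to be $s+r+1-K$. This count is not a proof: the rival subspace $\tilde L$ may be tailored to $L$, and Example \ref{ex:flip} shows that the count can fail. The following result shows that for generic $L$ it holds against every rival.

\begin{proposition}\label{prop:dim}
Let $L=A+\col(\Lambda)$, where the $K\times s$ matrix $\Lambda$, $1\le s\le K$, satisfies
\begin{equation}\label{eq:free}
\det(C\Lambda)\neq0\quad\text{for every $s\times K$ integer matrix $C$ of rank $s$.}
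\end{equation}
Then for every affine subspace $\tilde L$, the set $Z(L,\tilde L)$ is a finite union of connected analytic submanifolds, and
\begin{equation}\label{eq:dim}
\dim Z(L,\tilde L)\le\max(0,\ s+\dim\tilde L+1-K).
\end{equation}
Moreover, the set $\mathcal G$ of rank-$s$ matrices $\Lambda$ for which \eqref{eq:dim} holds for all $A$ and $\tilde L$ contains an open set whose complement has Lebesgue measure zero.
\end{proposition}

The proof is in Section S2. We call the matrices in $\mathcal G$ \emph{generic}. Condition \eqref{eq:free} is an explicit sufficient condition, and the last assertion shows that genericity is not a delicate arithmetic property.

\begin{theorem}\label{thm:main}
Let $1\le d\le s\le r$.
\begin{itemize}
\item[(i)] Suppose that, for almost every $x$, the true law has $s$ factors with generic loadings $\Lambda(x)$, and that $\eta$ is $d$-diffuse. If
\begin{equation}\label{eq:calls}
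K\ge s+r+2-d,
\end{equation}
then the law of $(X,Y,R_1,\dots,R_K)$ is identified in $\M_r$.
\item[(ii)] If \eqref{eq:calls} fails, then for every $A\in\R^K$ and every $K\times s$ matrix $\Lambda$ of rank $s$, there is a $d$-diffuse law with baselines $A$ and loadings $\Lambda$ that is not identified in $\M_r$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $(\tilde P,\tilde\eta)$ be a law in $\M_r$ with the same observed-data law. Then $\tilde\eta$ takes values in an affine subspace $\tilde L$ of dimension at most $r$. By Proposition \ref{prop:equiv}, almost surely either $\delta(Y)=0$ or $\eta(Y)\in Z(L,\tilde L)$. By \eqref{eq:dim} and \eqref{eq:calls}, $Z(L,\tilde L)$ is a finite union of analytic submanifolds of dimension at most $d-1$, so it has probability zero. Hence $\delta=0$ almost surely and the two laws agree.

(ii) Put $\ell=s+1-d$, so that $1\le\ell\le s$ and $K-\ell\le r$. Let $T=(1/S_1,\dots,1/S_K)^\T$, evaluated at $\eta=A$. Split $\Lambda=(\Lambda_1,\Lambda_2)$, where $\Lambda_1$ has $\ell$ columns. Choose an $\ell\times K$ matrix $C$ with $C\Lambda_1$ invertible and $CT\ne0$; almost every $C$ will do. For $y=(\delta,w)\in\R\times\R^{d-1}$, consider the equation
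\[
C\{\Psi(A+\Lambda_1\sigma+\Lambda_2w,\ \delta)-A\}=0
\]
in $\sigma\in\R^\ell$. By the implicit function theorem it has an analytic solution $\sigma(y)$ near $y=0$, with $\sigma(0)=0$ and $\partial_\delta\sigma(0)=(C\Lambda_1)^{-1}CT\ne0$. The map $\eta(y)=A+\Lambda_1\sigma(y)+\Lambda_2w$ therefore has Jacobian of rank $d$ at $0$.

Let $Y$ be uniform on a small cube centred at $0$. Some $d$ coordinates of $\eta(Y)$ have a joint density, so $\eta$ is $d$-diffuse. The first coordinate $\delta$ of $Y$ has mean zero and exceeds $-S_K$. Proposition \ref{prop:equiv} gives a different law with the same observed-data law. Its vector $\tilde\eta$ lies in $A+\ker C$, which has dimension $K-\ell\le r$.
\end{proof}

Take $s=r$. Then $2r+1$ calls suffice for all factors without atoms, and $r+2$ calls suffice when the factors have a joint density. A conservative choice of $r$ costs one call for each superfluous factor. Since the $\Gamma_k$ are identified, the observed-data law also determines, within the model, whether stableness holds.

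\section{Identification without generic loadings}

\subsection{Proportional resistance}

The simplest departure from stableness is that resistance grows or fades while keeping its shape and direction. Let $K=3$, and let $\M_+$ be the model
\[
\Gamma_k(X,Y)=\lambda_k(X)F(X,Y),\qquad \lambda_k(X)>0,\quad k=1,2,3,
\]
with $F$ and the $\lambda_k$ unknown. Here the exceptional mechanisms can be described explicitly, and atoms can be allowed.

\begin{theorem}\label{thm:prop}
There is an absolute constant $N$ such that a law in $\M_+$ is identified in $\M_+$ if, for almost every $x$, one of the following holds given $X=x$:
\begin{itemize}
\item[(i)] $F(x,Y)$ has no atoms, and it is not the case that both $\eta_3\equiv2\eta_2$ and $\lambda_1<\lambda_2$;
\item[(ii)] $F(x,Y)$ is not concentrated on $N$ or fewer points, and it is not the case that $\lambda_1<\lambda_2<\lambda_3$.
\end{itemize}
\end{theorem}

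The proof is in Section S3. The conditions concern the true law only; its rivals range over all of $\M_+$. The exception in (i) requires both $\lambda_3=2\lambda_2$ and $A_3=2A_2$, and Example \ref{ex:flip} shows that it cannot be dropped. Stable loadings, $\lambda_1=\lambda_2$, are never excluded. Two calls are not enough, as one sees by taking $C=(1,-\kappa)$ with $\kappa>0$ in the proof of Theorem \ref{thm:main}(ii).

\subsection{A known relation among the calls}

Stableness is the known linear relation $\Gamma_1-\Gamma_2=0$. We now determine which other relations can take its place.

\begin{theorem}\label{thm:known}
Let $c\in\R^K$ be nonzero, and put $C_j=\sum_{k\ge j}c_k$. Every law in the model $\sum_kc_k\Gamma_k=0$ is identified if and only if $C_1,\dots,C_K$ are all nonnegative or all nonpositive. When the condition fails, a binary outcome gives a counterexample.
\end{theorem}
\begin{proof}
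Let $H(\eta,\delta)=c^\T\{\eta-\Psi(\eta,\delta)\}$. Summation by parts gives
\[
\partial_\delta H=\sum_k\frac{c_k}{S_k+\delta}=\sum_jC_jb_j,\qquad
b_1=\frac1{S_1+\delta},\quad b_j=\frac1{S_j+\delta}-\frac1{S_{j-1}+\delta}\quad(j\ge2),
\]
and every $b_j$ is positive.

Suppose all $C_j\ge0$; the other case follows by changing the sign of $c$. Then $H(\eta,\delta)$ has the sign of $\delta$. For two laws in the model with the same observed-data law, $H\{\eta(y),\delta(y)\}=c^\T(A-\tilde A)$ is almost surely constant. So $\delta$ has constant sign, and $\int\delta\,dP=0$ forces $\delta=0$.

Suppose instead that the $C_j$ take both signs. At $\delta=0$, every positive vector $b$ with $b_1>1$ arises from some $\eta$. So there are $\eta^0,\eta^1$ with $\partial_\delta H(\eta^0,0)>0>\partial_\delta H(\eta^1,0)$. Let $i$ be the first index with $c_i\ne0$. Changing $\eta^1_i$ multiplies all $S_k$, $k\ge i$, by one positive factor, and so preserves the sign of $\partial_\delta H(\eta^1,0)$. We may therefore arrange that $c^\T\eta^0=c^\T\eta^1$. For small $\epsilon>0$ there are $\delta_0>0>\delta_1$ with $H(\eta^0,\delta_0)=H(\eta^1,\delta_1)=\epsilon$. Choose $P$ on $\{0,1\}$ with $\int\delta\,dP=0$. The two laws given by Proposition \ref{prop:equiv} are distinct, and both satisfy the relation.
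\end{proof}

The choice $c=(1,-1)$ gives Theorem 1 of MLZS. Stableness between any two given calls also suffices, whether or not they are adjacent. For a known $\kappa>0$, the model $\Gamma_1=\kappa\Gamma_2$ is identified exactly when $\kappa\ge1$. Hence with two calls, growing resistance can defeat identification even if its rate of growth is known. A linear trend, $c=(1,-2,1)$, is not sufficient either.

\section{Categorical outcomes and efficient estimation}

Suppose that $Y$ takes $J$ values and that there are no covariates; a finite set of covariate strata can be treated one at a time. Now $\eta$ has atoms, so Theorem \ref{thm:main} does not apply, but Proposition \ref{prop:dim} still does.

Write $\eta(y)=\alpha+\Lambda F(y)$, normalized so that the first $r$ rows of $(\alpha,\Lambda)$ are $(0,I_r)$. Thus $F$ consists of the first $r$ coordinates of $\eta$. Let $\theta$ collect the free entries of $(\alpha,\Lambda)$, the $J$ vectors $F(y)$, and $P$. Let $\Theta$ be the open set on which $P$ is positive and the $F(y)$ affinely span $\R^r$.

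\begin{theorem}\label{thm:cat}
Let $r\ge1$, $K\ge r+2$ and $J\ge2r+2$. For Lebesgue-almost every $\theta\in\Theta$:
\begin{itemize}
\item[(i)] the law is identified in $\M_r$;
\item[(ii)] the observed-data Fisher information $I(\theta)$ is nonsingular;
\item[(iii)] given $n$ independent observations, any maximizer of the observed-data likelihood over the closure of $\M_r$ corresponds, with probability tending to one, to a point $\hat\theta\in\Theta$, and $n^{1/2}(\hat\theta-\theta)\to N\{0,I(\theta)^{-1}\}$ in distribution.
\end{itemize}
\end{theorem}

The proof is in Section S4. By the delta method, the plug-in estimator of the outcome mean is efficient. With one factor, three calls and four categories suffice. When $K=r+2$, there are $J(r+1)+2r+1$ parameters and $J(r+2)$ free observed probabilities. The required $J$ is thus one more than the least value that this count permits.

\section{Extensions}

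\subsection{Missing covariates and additional calls}

The proofs of Theorems \ref{thm:main}(i) and \ref{thm:prop} never use the constraint $\int\delta\,dP=0$. Both results therefore hold when nothing is recorded about nonrespondents, not even their number. To see this, suppose that two laws give the same distribution of $(X,Y,R_1,\dots,R_K)$ given $R_K=1$. Their laws of $(X,Y)$ are equivalent, and their vectors $(g_1,\dots,g_K)$ are proportional at almost every $(x,y)$. As in Proposition \ref{prop:equiv}, $\tilde\eta=\Psi(\eta,\delta)$ for some $\delta(x,y)$, and the same proofs give $\delta=0$. The law of $(X,Y)$ is then the respondents' law reweighted by $1/(1-S_K)$. Conditioning on response in this way goes back to Alho (1990) in the parametric case. In contrast to Li et al.\ (2025), no external covariate distribution is needed.

If the survey makes more than $K$ calls, the later ones may be left unrestricted, as in MLZS. Once $P$ is identified, so is every $g_k$.

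\subsection{A stable component with unknown departures}

One may believe that part of the resistance is stable, so that $\Gamma_k=F_1+\sum_{j=2}^s\lambda_{kj}F_j$. The first column of $\Lambda$ is then the vector $\one$ of ones, and \eqref{eq:free} fails when $K>s$. This costs at most one call.

\begin{proposition}\label{prop:stable}
Let $2\le s\le r$. Suppose that, for almost every $x$, the first column of $\Lambda$ is $\one$ and $\det(C\Lambda)\ne0$ for every $s\times K$ integer matrix $C$ of rank $s$ with $C\one\ne0$. The law is identified in $\M_r$ if either
\begin{itemize}
\item[(i)] $\eta$ is $d$-diffuse with $d\ge2$, and $K\ge s+r+2-d$; or
\item[(ii)] the vector $(\Gamma_2-\Gamma_1,\dots,\Gamma_K-\Gamma_1)$ has no atoms given $X$, and $K\ge s+r+2$.
\end{itemize}
\end{proposition}

The proof is in Section S5. The determinant condition holds for almost every choice of the remaining columns, since each determinant is a nonzero polynomial in them.

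\section{Discussion}

Callback data can reveal how resistance changes from call to call, so the change need not be assumed known. Theorem \ref{thm:main} gives the exact price of this in calls, and Theorem \ref{thm:known} shows which known relations can be used instead.

The factor model and the stableness model are not nested. The former restricts more calls, and it needs the outcome to produce enough variation in resistance. For a binary outcome, $\M_1$ imposes no restriction. Under missingness at random with a nondegenerate outcome, any two-valued $\delta$ allowed by Proposition \ref{prop:equiv} gives a rival in $\M_1$. In these cases one should use a known relation, and near them we expect the loadings to be weakly identified.

Several questions remain open. We have not described the nongeneric loadings for general $r$, computed the constant $N$ in Theorem \ref{thm:prop}, or settled the case $J=2r+1$ in Theorem \ref{thm:cat}. Our estimation theory covers categorical data only. Semiparametric estimators for continuous outcomes and covariates, comparable to those of MLZS, are a natural next step.

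\section*{Supplementary material}

\subsection*{S1. Results used in the proofs}

\paragraph{Ax's theorem.} Let $y_1,\dots,y_n$ be real analytic functions on a connected open set $U\subset\R^\nu$ that are linearly independent over $\Q$ modulo constants. Then
\[
\operatorname{trdeg}_\R\R(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})\ge n+\operatorname{rank}(\partial y_i/\partial t_j).
\]
This is Theorem 3 of Ax (1971), applied to the fraction field of the analytic functions on $U$ with the partial derivatives as derivations.

\paragraph{Definable sets.} Sets described by finitely many polynomial inequalities, exponentials and real quantifiers are definable in the structure $\R_{\rm an,exp}$. This structure is o-minimal and has analytic cell decomposition (van den Dries and Miller, 1994, building on Wilkie, 1996). We use the following standard consequences (van den Dries, 1998, Chapters 3, 4 and 6).
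\begin{itemize}
\item[(D1)] A definable family of nonempty sets has a definable selection. The domain of a definable function splits into finitely many cells on which the function is analytic. A cell is a point, or an analytic submanifold that is analytically diffeomorphic to a connected open subset of some $\R^\nu$. The dimension of a set is the largest dimension of its cells.
\item[(D2)] In a definable family, the parameters whose fibre has a given dimension form a definable set, and the finite fibres have bounded size. If all fibres have dimension $\nu$, the total set has dimension $\nu$ plus that of the base.
\item[(D3)] Definable maps do not raise dimension. A nonempty definable set $W$ satisfies $\dim(\overline W\setminus W)<\dim W$. A definable subset of $\R^m$ is Lebesgue null if and only if its dimension is less than $m$.
\end{itemize}
The sets $Z(L,\tilde L)$ form a definable family.

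\subsection*{S2. Proof of Proposition \ref{prop:dim}}

Write $r=\dim\tilde L$. For a subspace $M$ of $\Q^K$ with real span $M_\R$, condition \eqref{eq:free} gives
\begin{equation}\label{eq:rank}
\dim\Lambda^\T M_\R=\min(\dim M,s).
\end{equation}
This follows by shrinking or extending an integer basis of $M$ to $s$ independent integer vectors.

By (D1), select a witness $\delta\ne0$ for each point of $Z(L,\tilde L)$, and split this set into cells on which $\delta$ is analytic. Take a cell of dimension $\nu\ge1$, parametrized by a connected open set $U\subset\R^\nu$. On $U$ we have analytic maps $\eta=A+\Lambda F$ and $\tilde\eta=\Psi(\eta,\delta)\in\tilde L$, where $\eta$ has Jacobian of rank $\nu$ and $\delta$ never vanishes. We must show that $\nu\le s+r+1-K$.

Put $u_k=e^{-\eta_k}$, $\tilde u_k=e^{-\tilde\eta_k}$ and $v_k=\tilde u_k/u_k=1+\delta/S_k$, and note that $v_k\neq1$. Since $1+u_{k+1}=S_k/g_{k+1}$ and $1+\tilde u_{k+1}=(S_k+\delta)/g_{k+1}$,
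\begin{equation}\label{eq:rec}
1+\tilde u_{k+1}=v_k(1+u_{k+1}),\qquad k=1,\dots,K-1.
\end{equation}

All spans of functions below are taken modulo constants. Let $n_k$ be the dimension of the $\Q$-span of $\{\eta_j,\tilde\eta_j:j\le k\}$. Let $\tau_k$ be the transcendence degree over $\R$ of the field $\mathcal F_k=\R(u_j,\tilde u_j:j\le k)$. Put $n=n_K$ and $\tau=\tau_K$, and let $D$ be the dimension of the $\R$-span of all the $\eta_k$ and $\tilde\eta_k$.

Apply Ax's theorem to a $\Q$-basis chosen among these $2K$ functions. The basis generates a field of transcendence degree at most $D$, its exponentials lie in $\mathcal F_K$, and its Jacobian has rank $\nu$. Hence
\begin{equation}\label{eq:ax}
\nu\le D+\tau-n.
\end{equation}
We now give two bounds on $\tau$ and two on $D$. Let $M$ be the space of $c\in\Q^K$ for which $c^\T\eta$ lies in the $\Q$-span of the $\tilde\eta_k$, and let $m=\dim M$.

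\emph{Step 1: $\tau\le n-K+m+1$.} The quotient of the full $\Q$-span by the $\Q$-span of the $\tilde\eta_k$ is isomorphic to $\Q^K/M$. So the $\tilde\eta_k$ span a space of dimension $n-K+m$ over $\Q$. A rational linear relation among the $\tilde\eta_k$ is a multiplicative relation among the $\tilde u_k$, so $\R(\tilde u_1,\dots,\tilde u_K)$ has transcendence degree at most $n-K+m$. By \eqref{eq:rec} and induction on $k$, adjoining $u_1$ to this field gives $\mathcal F_K$.

\emph{Step 2: $\tau\le n/2+1$.} We have $\tau_1\le n_1\le2$, so $\tau_1\le n_1/2+1$. By \eqref{eq:rec}, $\mathcal F_{k+1}=\mathcal F_k(u_{k+1})$, so $\tau_{k+1}\le\tau_k+1$. It is enough to show that $n_{k+1}=n_k+2$ whenever $u=u_{k+1}$ is transcendental over $\mathcal F_k$.

If not, there are integers $(i,j)\ne(0,0)$ such that $i\eta_{k+1}+j\tilde\eta_{k+1}$ is a constant plus an integer combination of the earlier functions. Exponentiating and using \eqref{eq:rec} gives
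\[
u^i(v_ku+v_k-1)^j\in\mathcal F_k .
\]
Because $v_k\in\mathcal F_k\setminus\{0,1\}$, the polynomials $u$ and $v_ku+v_k-1$ are nonproportional irreducible elements of $\mathcal F_k[u]$. Unique factorization gives $i=j=0$, a contradiction.

\emph{Step 3: $D\le r+\max(s-m,0)$.} The $\R$-span of the $\tilde\eta_k$ has dimension at most $r$. Modulo that span, each $\eta_k$ lies in the image of the linear map $a\mapsto a^\T F$ on $\R^s$. This map vanishes on $\Lambda^\T M_\R$, and \eqref{eq:rank} gives the bound.

\emph{Step 4: $D\le s+n-K$.} Let $M_0$ be the space of $c\in\Q^K$ for which $c^\T\eta$ is constant on $U$, and let $m_0=\dim M_0$. By \eqref{eq:rank}, the $\R$-span of the $\eta_k$ has dimension at most $\max(s-m_0,0)$. It is nonzero because $\nu\ge1$, so its dimension is at most $s-m_0$. The $\Q$-span of the $\eta_k$ has dimension $K-m_0$, so $n-K+m_0$ further functions complete it to the full span. Therefore $D\le(s-m_0)+(n-K+m_0)$.

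\emph{Conclusion.} If $m\le s$, then \eqref{eq:ax} and Steps 1 and 3 give
\[
\nu\le(r+s-m)+(m+1-K)=s+r+1-K.
\]
If $m>s$, averaging Steps 3 and 4 gives $D\le(r+s+n-K)/2$. Then \eqref{eq:ax} and Step 2 give $\nu\le(r+s-K)/2+1$. As $\nu\ge1$, we obtain $\nu\le2\nu-1\le s+r+1-K$. This proves \eqref{eq:dim}.

Finally, \eqref{eq:free} fails only on a countable union of zero sets of nonzero polynomials, so the complement of $\mathcal G$ is null. It is definable by (D2), so its closure is null by (D3). \qed

\subsection*{S3. Proof of Theorem \ref{thm:prop}}

Let $L\subset\R^3$ be a line with positive direction $\lambda$. Parametrize it by $z=e^{\eta_2}>0$, so that $e^{\eta_1}=az^p$ and $e^{-\eta_3}=bz^{-q}$, with $a,b>0$, $p=\lambda_1/\lambda_2$ and $q=\lambda_3/\lambda_2$. The ratios $\rho_k=g_k/g_{k+1}=e^{\eta_k}(1+e^{-\eta_{k+1}})$ are unchanged by $\Psi$. On $L$ they equal
\[
\rho_1(z)=az^{p-1}(1+z),\qquad \rho_2(z)=z+bz^{1-q}.
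\]
Use tildes for a second line $\tilde L$ with positive direction. Each point $z$ of $Z(L,\tilde L)$ has a partner $\tilde z\ne z$ with
\begin{equation}\label{eq:pair}
\rho_1(z)=\tilde\rho_1(\tilde z),\qquad\rho_2(z)=\tilde\rho_2(\tilde z).
\end{equation}

\begin{lemma}\label{lem:line}
If $Z(L,\tilde L)$ is infinite, then $q=2$, $b=1$ and $p<1$.
\end{lemma}
\begin{proof}
By (D1), \eqref{eq:pair} holds along an analytic arc on which $z\ne\tilde z$. The function $\rho_1$ tends to infinity as $z\to\infty$. If $p\ge1$, it has positive derivative. If $p<1$, its only critical point is a nondegenerate minimum, and it also tends to infinity as $z\to0$. The same is true of $\tilde\rho_1$.

Shrink the arc to avoid critical points, and parametrize it by $t=\rho_1(z)=\tilde\rho_1(\tilde z)$. The inverse branches $z(t)$ and $\tilde z(t)$ extend analytically to all larger $t$, and the second equation of \eqref{eq:pair} persists. As $t\to\infty$, each of $z,\tilde z$ tends to $0$ or $\infty$. We examine each possible limit.

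\emph{Case 1: $(z,\tilde z)\to(\infty,\infty)$.} Since $q,\tilde q>0$, the second equation gives $\tilde z/z\to1$. The first then gives $p=\tilde p$ and $a=\tilde a$, so $z=\tilde z$ eventually. By analyticity this holds along the whole branch, a contradiction.

\emph{Case 2: $(z,\tilde z)\to(\infty,0)$.} Here $\tilde p<1$ and $Q=\tilde q-1>0$. We claim that
\begin{equation}\label{eq:exc}
q=\tilde q=2,\qquad b=\tilde b=1,\qquad p+\tilde p=1,\qquad z\tilde z\equiv1 .
\end{equation}

Suppose first that $q=1$. Then $z=\zeta(\tilde z)$, where $\zeta=\tilde\rho_2-b$, and $\rho_1\circ\zeta=\tilde\rho_1$ on the maximal interval $(0,z_1)$ on which $\zeta>0$. If $z_1=\infty$, the argument of Case 1 gives $\zeta(\tilde z)=\tilde z$ for large $\tilde z$, which is impossible as $\tilde q\ne1$. If $z_1<\infty$, then $\rho_1$ has a finite positive limit at $0$, so $p=1$. Then $a(1+\zeta)=\tilde\rho_1$ on all of $(0,\infty)$ by analyticity, and letting $\tilde z\to\infty$ gives $\tilde p=1$, which is again impossible. So $q\ne1$.

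Put $\epsilon=1/z$ and $\xi=\tilde z$, both tending to $0$. Equations \eqref{eq:pair} become
\[
a\epsilon^{-p}(1+\epsilon)=\tilde a\xi^{\tilde p-1}(1+\xi),\qquad
\epsilon^{-1}(1+b\epsilon^q)=\tilde b\xi^{-Q}(1+\xi^{Q+1}/\tilde b).
\]
The leading terms give $\epsilon\sim\xi^Q/\tilde b$, $pQ=1-\tilde p$ and $\tilde a=a\tilde b^p$. Divide the first equation by the $p$th power of the second and take logarithms:
\begin{equation}\label{eq:logs}
\log(1+\epsilon)+p\log(1+\xi^{Q+1}/\tilde b)=\log(1+\xi)+p\log(1+b\epsilon^q).
\end{equation}
The left side is asymptotic to $\epsilon$, and the right side to $\xi+pb\epsilon^q$. Since $q\ne1$, this forces $q>1$ and $\epsilon\sim\xi$. Hence $Q=1$, $\tilde b=1$ and $p+\tilde p=1$.

The second equation now reads $\xi-\epsilon=\xi\epsilon(\xi-b\epsilon^{q-1})$, which is $o(\xi^2+\xi^q)$. Substituting in \eqref{eq:logs} gives $\xi^2-b\xi^q=o(\xi^2+\xi^q)$, so $q=2$ and $b=1$. Finally $\epsilon+1/\epsilon=\xi+1/\xi$ gives $\epsilon=\xi$. This proves \eqref{eq:exc}. The claim is symmetric in the two lines, so it also holds for the limit $(0,\infty)$.

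\emph{Case 3: $(z,\tilde z)\to(0,0)$.} Here $p,\tilde p<1$. By symmetry assume $\min\rho_1\le\min\tilde\rho_1$.

If the inequality is strict, apply the inverse of the decreasing part of $\rho_1$ to $\tilde\rho_1(\tilde z)$. This extends $z$ analytically to all $\tilde z>0$, and $(z,\tilde z)\to(0,\infty)$ as $\tilde z\to\infty$. Case 2 gives $z\tilde z\equiv1$, which contradicts the limit $(0,0)$.

If the minima have a common value $\mu$, the signed square roots of $\rho_1-\mu$ and $\tilde\rho_1-\mu$ are increasing analytic diffeomorphisms from $(0,\infty)$ onto $\R$. Equating them extends the branch to the limit $(\infty,\infty)$, which Case 1 excludes.

So \eqref{eq:exc} holds, and $p=1-\tilde p<1$.
\end{proof}

The conclusion of Lemma \ref{lem:line} says that $\eta_3=2\eta_2$ on $L$ and $\lambda_1<\lambda_2$. It is excluded under both (i) and (ii), so $Z(L,\tilde L)$ is finite for every rival line $\tilde L$.

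Under (i), this finite set has probability zero, so $\delta=0$ almost surely.

Under (ii), let $N_0$ be the bound from (D2) on the size of the finite sets $Z(L,\tilde L)$, over all pairs of lines, and put $N=N_0+1$. Almost surely, $\eta(Y)$ lies in $Z(L,\tilde L)\cup(L\cap\tilde L)$. If $L\ne\tilde L$, this set has at most $N$ points, contrary to (ii). So $L=\tilde L$. Since $p\ge1$ or $q\le1$, one of $\rho_1,\rho_2$ is injective. Hence $Z(L,L)$ is empty, and again $\delta=0$. \qed

\subsection*{S4. Proof of Theorem \ref{thm:cat}}

(i) We use a dimension count of the kind in Sontag (2002). It is enough to identify $P$, so we may take $K=r+2$. Condition \eqref{eq:free} depends only on $\col(\Lambda)$, so it holds for almost every normalized $\Lambda$. Fix such a $\Lambda$ and any $\alpha$, and let $L=\alpha+\col(\Lambda)$.

Every rival mechanism lies in an affine subspace $\tilde L$ of dimension $r$, and these subspaces form a definable family of dimension $2r+2$. For $\tilde L\ne L$, Proposition \ref{prop:dim} shows that $B(\tilde L)=Z(L,\tilde L)\cup(L\cap\tilde L)$ has dimension at most $r-1$. By (D2),
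\[
\dim\{(\tilde L,\eta^1,\dots,\eta^J):\ \tilde L\ne L,\ \text{all }\eta^y\in B(\tilde L)\}\le2r+2+J(r-1)\le Jr=\dim L^J.
\]
By (D2) again, almost every tuple $(\eta^1,\dots,\eta^J)\in L^J$ is compatible with only finitely many $\tilde L\ne L$. Almost every tuple also avoids $Z(L,L)$, so a rival lying in $L$ itself has $\delta=0$.

Fix such a tuple. Let $c\ne0$ be normal to one of the finitely many $\tilde L$. The derivative of $\delta\mapsto c^\T\Psi(\eta^y,\delta)$ is $-\sum_kc_k/(S_k+\delta)$, a nonzero rational function because the $S_k$ are distinct. So only finitely many $\delta$ satisfy $\Psi(\eta^y,\delta)\in\tilde L$. There are thus finitely many candidate vectors $(\delta_1,\dots,\delta_J)\ne0$, and they do not depend on $P$. Each must satisfy $\sum_y\delta_yP(y)=0$, which fails for almost every $P$. The set of unidentified $\theta$ is definable, hence measurable, and Fubini's theorem gives (i).

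(ii) Return to general $K$, and let $\phi(\theta)$ be the vector of observed cell probabilities. It is analytic and positive. If its Jacobian lacked full column rank on a set of positive measure, then it would have constant deficient rank on an open set. By the constant rank theorem, no point of that set would be identified, contradicting (i).

(iii) Let $\Omega$ be the set of full-data probability vectors in $\M_r$ with all cells positive. Its closure $\overline\Omega$ is the closure of $\M_r$ and is compact. Let $G$ be the linear map from full-data to observed-data probabilities.

The set $\Omega$ is covered by finitely many parametrizations like ours, one for each choice of $r$ normalized rows, with degenerate $F$ allowed. So $\dim\Omega\le\dim\Theta$, and (D3) gives $\dim G(\overline\Omega\setminus\Omega)<\dim\Theta$. Since $\phi$ is injective outside a definable null set, $\phi(\theta)\notin G(\overline\Omega\setminus\Omega)$ for almost every $\theta$. If such a $\theta$ also satisfies (i), the true law is the only point of $\overline\Omega$ with observed probabilities $\phi(\theta)$.

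The fitted observed probabilities converge to $\phi(\theta)$, because the Kullback--Leibler divergence of the empirical frequencies from them is at most that from $\phi(\theta)$. By compactness, the fitted full-data law converges to the true one. Our parametrization maps $\Theta$ homeomorphically onto a relatively open subset of $\overline\Omega$, so $\hat\theta$ exists with probability tending to one and is consistent. The limit law follows from (ii) and the standard theorem on consistent maximum likelihood estimators in smooth models with nonsingular information (van der Vaart, 1998, Theorem 5.39). \qed

\subsection*{S5. Proof of Proposition \ref{prop:stable}}

We replace \eqref{eq:rank} by two facts. If $\dim M\le s-1$, then $M$ extends to a rational subspace of dimension $s$ not contained in $\one^\perp$, so $\Lambda^\T$ is injective on $M_\R$. If $\dim M\ge s$, then $\Lambda^\T M_\R$ contains $\{a\in\R^s:a_1=0\}$. Indeed, it is all of $\R^s$ when $M\not\subset\one^\perp$. Otherwise it lies in that hyperplane and has dimension at least $s-1$ by the first fact.

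Let $\dim\tilde L\le r$, put $E=s+r+1-K$, and decompose $Z(L,\tilde L)$ into cells as in Section S2. Consider a cell of dimension $\nu$ that is not contained in a line parallel to $\one$. Then $F_2,\dots,F_s$ are not all constant on it, so $m_0\le s-1$ and Step 4 remains valid. Steps 1 and 2 do not involve $\Lambda$.

If $m\le s-1$, Step 3 holds and $\nu\le E$ as before. If $m\ge s$, Step 3 becomes $D\le r+1$, and averaging with Step 4 gives $\nu\le E/2+1$. In both cases $\nu\le\max(E,E/2+1)$.

Under (i), $E\le d-1$ and $d\ge2$, so $\nu<d$. The remaining cells have dimension at most $1<d$. Under (ii), $E\le-1$, so every cell lies in a line parallel to $\one$, and each such line has probability zero. In either case $Z(L,\tilde L)$ has probability zero, and the proof of Theorem \ref{thm:main}(i) applies. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
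\item Alho, J. M. (1990). Adjusting for nonresponse bias using logistic regression. \emph{Biometrika} 77, 617--624.
\item Ax, J. (1971). On Schanuel's conjectures. \emph{Annals of Mathematics} 93, 252--268.
\item Bai, J. (2009). Panel data models with interactive fixed effects. \emph{Econometrica} 77, 1229--1279.
\item Behaghel, L., B. Cr\'epon, M. Gurgand, and T. Le Barbanchon (2015). Please call again: Correcting nonresponse bias in treatment effect models. \emph{Review of Economics and Statistics} 97, 1070--1080.
\item Chen, B., P. Li, and J. Qin (2018). Generalization of Heckman selection model to nonignorable nonresponse using call-back information. \emph{Statistica Sinica} 28, 1761--1785.
\item Guan, Z., D. H. Leung, and J. Qin (2018). Semiparametric maximum likelihood inference for nonignorable nonresponse with callbacks. \emph{Scandinavian Journal of Statistics} 45, 962--984.
\item Kim, J. K. and J. Im (2014). Propensity score adjustment with several follow-ups. \emph{Biometrika} 101, 439--448.
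\item Li, X., N. Ying, K. Q. Li, X. Shi, and W. Miao (2025). Correcting nonignorable nonresponse bias in turnout estimation using callback data. arXiv:2504.14169.
\item Miao, W., P. Ding, and Z. Geng (2016). Identifiability of normal and normal mixture models with nonignorable missing data. \emph{Journal of the American Statistical Association} 111, 1673--1683.
\item Miao, W., X. Li, P. Zhang, and B. Sun (2025). A stableness of resistance model for nonresponse adjustment with callback data. \emph{Journal of the Royal Statistical Society: Series B}. arXiv:2112.02822.
\item Perperoglou, A., S. le Cessie, and H. C. van Houwelingen (2006). Reduced-rank hazard regression for modelling non-proportional hazards. \emph{Statistics in Medicine} 25, 2831--2845.
\item Qin, J. and D. A. Follmann (2014). Semiparametric maximum likelihood inference by using failed contact attempts to adjust for nonignorable nonresponse. \emph{Biometrika} 101, 985--991.
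\item Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{Journal of Nonlinear Science} 12, 553--583.
\item van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.
\item van den Dries, L. and C. Miller (1994). On the real exponential field with restricted analytic functions. \emph{Israel Journal of Mathematics} 85, 19--56.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Wang, X., C. Wang, T. Yu, and P. Li (2026a). Semiparametric inference for inequality measures under nonignorable nonresponse using callback data. arXiv:2601.10501.
\item Wang, X., T. Yu, C. Wang, and P. Li (2026b). A semiparametric two-sample homogeneity test with nonignorable nonresponse using callback data. arXiv:2604.21735.
\item Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{Journal of the American Mathematical Society} 9, 1051--1094.
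\item Zilber, B. (2002). Exponential sums equations and the Schanuel conjecture. \emph{Journal of the London Mathematical Society} 65, 27--44.
\end{list}

\end{document}
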